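# On the Glivenko–Cantelli Problem for Mixed-Integer Recourse: An Arithmetic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study empirical approximations of two-stage mixed-integer linear programs with real random data, random size and unbounded integer variables. The first stage set is bounded, and the recourse function is integrably bounded. Almost sure uniform convergence is proved if the recourse matrix has no irrational relation, which means that the polynomial equations satisfied by its entries with positive probability split into equations with integer coefficients. For a compact convex first stage set and a dual feasible relaxation, the optimal values converge if irrational relations occur only at atoms, and hence for every fixed real matrix. Each condition is necessary and sufficient for its conclusion to hold in all models built from a given vector of random coefficients.

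**Key words:** Stochastic Integer Programming, Empirical Measures, Uniform Convergence, Diophantine Approximation.

# 1 Introduction

Corrective actions under uncertainty often come in whole units, such as batches, trips or production cycles. This leads to the *two-stage problem with mixed-integer recourse*

$$F^*=\inf_{x\in X}F(x),\qquad F(x)=\int f(x,\omega)P(d\omega), \tag{1.1}$$

where $X\subset\mathbb R^d$ is nonempty and bounded, and

$$f(x,\omega)=\inf\{q(\omega)^Tu \mid W(\omega)u\ge h(\omega)-T(\omega)x,\ u\in\mathbb Z^{k}\times\mathbb R^{l}\}. \tag{1.2}$$

All data may be random. This includes $k$, $l$ and the number of rows, which together we call the *size* and regard as part of $W$. Equations, sign constraints and a linear first stage cost can be written into (1.2).

Given an i.i.d. sample $s_1,s_2,\dots$ with empirical measures $P_n$, one replaces (1.1) by

$$F_n^*=\inf_{x\in X}F_n(x),\qquad F_n(x)=\frac1n\sum_{i=1}^n f(x,s_i). \tag{1.3}$$

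Our question is: *for which distributions of the recourse coefficients is this replacement justified?*

If $W$ is rational, or the integer variables are bounded, a finite recourse function has finitely many affine pieces on $X$. But a continuously distributed coefficient is irrational with probability one, and integer variables such as cycle counters need have neither bounds nor costs. The recourse function may then be discontinuous everywhere, and sampling can fail. Let $\theta,\eta$ be independent and uniform on $[0,1]$, let $X=[0,1]$, and put

$$f(x,\omega)=\min\{y_0 \mid |\sqrt2\,y_1-y_2-x|\le y_0,\ \ |\theta y_1-y_3-\eta|\le \tfrac14+y_0,\ \ y\in\mathbb Z^4\}. \tag{1.4}$$

The data are bounded, the recourse is complete, and $f\in\{0,1\}$. When $y_0=0$, the decision $x$ determines $y_1$, so $F^*=1/2$. Yet by Kronecker's theorem some value of $y_1$ fits all the observations. Hence $F_n^*=0$ almost surely for every $n$.

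We shall show that the cause of such failures is arithmetic. An *irrational relation* is an equation $\sum_j c_jp_j(W)=0$ that holds with positive probability while not all $p_j(W)$ vanish. Here the $p_j$ are integer polynomials and the constants $c_j$ are linearly independent over $\mathbb Q$. For integrably bounded $f$ we prove the following.

1. If $W$ has no irrational relation, then $F_n\to F$ uniformly, almost surely (Theorem 4.1). This covers every matrix whose entries are rational constants or components of a random vector with a density. No further condition is placed on $q,T,h$.
2. If irrational relations occur only at atoms of $W$, the relaxation of (1.2) is dual feasible, and $X$ is a finite union of compact convex sets, then $F_n^*\to F^*$ almost surely (Theorem 5.3). This covers every fixed real matrix, although uniform convergence can fail for such a matrix.
3. Both conditions are exact for the family of all models built from a given vector of coefficients (Theorem 6.3).

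Thus the wrong optimal value in (1.4) needs both the irrational constant and the continuously distributed coefficient.

Our starting point is the paper of Pflug, Ruszczyński and Schultz [14], which applied Talagrand's theorem [20] to linear recourse with random entries and random size. Their companion paper [15] gives sufficient conditions in the mixed-integer case. Stability and limit theorems for integer recourse are developed in [6, 7, 16, 17, 18], building on the description of value functions in [4]. To our knowledge, these results rest on rational matrices or on bounds for the integer variables, which exclude the difficulties with irrational data noted in [12]. The epigraphical law of [2] requires lower semicontinuity, and the recent rates in [13] are obtained through o-minimal definability. The example in section 4 has neither property, nor finite VC dimension or finite bracketing numbers.

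Some of the devices below are known. The use of irrational recession directions in Lemma 2.4 comes from the theory of lattice-free convex sets [3]. Irrational rotations serve as a coding tool in logic [8] and as counterexamples to uniform ergodic theorems [1]. The main new step is in section 3: finitely many observations confine the relevant decisions, modulo a subspace, to a finitely generated group, on which a random equation can behave in only countably many ways.

# 2 Uniformity classes of sets

We take $\Omega$ to be a standard Borel space, for instance the space of the data. Families of sets $C_z\subset\Omega$ are indexed by Borel subsets of Euclidean spaces and are jointly Borel in $(z,\omega)$. Projections of Borel sets are measured by the completed measures.

**Definition 2.1.** The family $C_z$, $z\in Z$, is a *uniformity class* if $\sup_z|P_n(C_z)-P(C_z)|\to0$ a.s. It *shatters* $(s_1,\dots,s_n)$ if every subset of $\{1,\dots,n\}$ equals $\{i: s_i\in C_z\}$ for some $z$.

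**Theorem 2.2.** ([20], Theorem 2 and Proposition 4; see [14], section 2.) *A family fails to be a uniformity class if and only if there is an event $A$ with $P(A)>0$ such that, for every $n$, the family shatters almost every element of $A^n$.*

**Lemma 2.3.**

(a) *If $\zeta$ is a random vector and $R$ is semialgebraic, the sets $\{\omega:(z,\zeta(\omega))\in R\}$ form a uniformity class.*

(b) *Unions or intersections of a fixed number of sets, each taken from a uniformity class, form a uniformity class.*

(c) *If $\Omega_1,\Omega_2,\dots$ partition $\Omega$, and for each $j$ the sets $C_z\cap\Omega_j$ form a uniformity class, then so do the sets $C_z$.*

**Proof.** The family in (a) has finite VC dimension [19], so Theorem 2.2 applies. For unions, (b) is Lemma 2.7 of [14], and intersections follow by taking complements. In (c), the sets $\Omega_j$ with $j>J$ contribute at most $(P_n+P)(\bigcup_{j>J}\Omega_j)$. The limit of this quantity in $n$ tends to zero as $J\to\infty$. □

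We use Kronecker's theorem [5] in two forms. If the components of $r\in\mathbb R^k$ are linearly independent over $\mathbb Q$, the ray $\mathbb R_+r$ is dense modulo $\mathbb Z^k$. If $1,r_1,\dots,r_k$ are linearly independent over $\mathbb Q$, so is the sequence $r,2r,\dots$

The next lemma shows that strict inequalities need no arithmetic condition.

**Lemma 2.4.** *Let $B$ and $D$ be real random matrices of fixed dimensions, and let $Z$ be bounded. Then*

$$C_z=\{\omega: B(\omega)y>D(\omega)z\ \text{ for some } y\in\mathbb Z^k\},\qquad z\in Z,$$

*is a uniformity class. The inequality is strict in every component.*

**Proof.** We may assume that $Z$ is a ball. We use induction on $k$, the case $k=0$ being Lemma 2.3(a).

For a primitive vector $c\in\mathbb Z^k$ and $M\in\mathbb N$, let $\Omega_{c,M}$ be the event that $|c^Ty|\le M$ whenever $y\in\mathbb R^k$, $z\in Z$ and $By>Dz$. This is a semialgebraic condition on $(B,D)$. A unimodular substitution makes $c^Ty$ one of the variables. On $\Omega_{c,M}$ the set $C_z$ is therefore a union of $2M+1$ sets of the same type, with $k-1$ variables and parameter $(1,z)$. The induction hypothesis and Lemma 2.3(b) apply.

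Now let $\omega$ lie in none of the $\Omega_{c,M}$. No nonzero integer vector $c$ is orthogonal to the cone $\{r:Br\ge0\}$. Otherwise, by Farkas' lemma, both $c$ and $-c$ would be nonnegative combinations of the rows of $B$, and $c^Ty$ would be bounded. A convex cone cannot be covered by countably many hyperplanes none of which contains it. So there is $r$ with $Br\ge0$ whose components are linearly independent over $\mathbb Q$.

If the open set $\{y:By>Dz\}$ is nonempty, it contains a ball together with all its translates along $\mathbb R_+r$. By Kronecker's theorem it contains an integer point. For such $\omega$, integer solvability is thus equivalent to real solvability, which is a semialgebraic condition. Lemma 2.3 completes the proof. □

# 3 Equations with random coefficients

**Definition 3.1.** A random vector $\xi$ has an *irrational relation on an event $A$* if there are real numbers $c_1,\dots,c_r$, linearly independent over $\mathbb Q$, and polynomials $p_1,\dots,p_r$ with integer coefficients such that

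$$P\Big(A\cap\Big\{\sum_jc_jp_j(\xi)=0,\ \ (p_1(\xi),\dots,p_r(\xi))\ne0\Big\}\Big)>0 .$$

We omit $A$ when $A=\Omega$. We say *outside its atoms* when $A$ is the event that the value of $\xi$ is not an atom of its distribution. A matrix of random size has such a relation if the vector of its entries has one on the part of $A$ belonging to some size.

**Lemma 3.2.** *A random vector has no irrational relation in each of the following cases:*

(a) *it is a.s. rational;*

(b) *it has a density;*

(c) *its components are independent and have no irrational atoms.*

*The absence of irrational relations is preserved by polynomial maps with rational coefficients and by countable mixtures.*

**Proof.** Case (a) and the last assertion follow from the definition. Comparing coefficients shows that $\sum c_jp_j$ is the zero polynomial only if every $p_j$ is. A nonzero polynomial vanishes on a Lebesgue null set, which gives (b).

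For (c), condition on which components lie at which atoms, and substitute these rational values. The remaining components are independent and nonatomic. By Fubini's theorem, a nonzero polynomial in them vanishes with probability zero. □

We next separate the equations in (1.2) from the strict inequalities. The inequality $f(x,\omega)<t$ holds if and only if, for some set $I$ of rows, the system

$$(Wu)_i=(h-Tx)_i\ \ (i\in I),\qquad (Wu)_i>(h-Tx)_i\ \ (i\notin I),\qquad q^Tu<t \tag{3.1}$$

has a solution $u=(y,y')\in\mathbb Z^k\times\mathbb R^l$. In particular, $f$ is jointly Borel.

**Lemma 3.3.** *There is a countable partition of $\Omega$ into Borel cells, with constant size on each cell, such that the following holds on each cell and for each $I$. A vector $y\in\mathbb R^k$ can be completed to a real solution of (3.1) if and only if*

$$G(\omega)y=E(\omega)z,\qquad B(\omega)y>D(\omega)z,\qquad z=(1,x,t). \tag{3.2}$$

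*The four matrices are Borel and have fixed dimensions. The entries of $G$ are fixed integer polynomials in the entries of $W$. Each equation in (3.2) is a nontrivial linear combination of the equations in (3.1), with multipliers depending only on $W$.*

**Proof.** Eliminate the continuous variables one at a time. Suppose a variable has coefficient $\alpha\ne0$ in some equation. Multiply every other relation by $\alpha^2$, and subtract $\alpha\beta$ times this equation, where $\beta$ was the coefficient of the variable in that relation. Then drop the equation. If the variable occurs in no equation, apply Fourier–Motzkin elimination to the strict inequalities.

For a given size there are finitely many cases, distinguished by signs of polynomials in $(W,q)$. These define the cells. Equations are combined only with equations, and each surviving equation keeps a nonzero multiple of its original. □

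**Lemma 3.4.** *Let $G(\omega)y=E(\omega)z$ be a random system, possibly of random size, with $z\in\mathbb R^p$. Let $P(A)>0$, and let $S$ be the smallest subspace that contains the rows of $E(\omega)$ for almost all $\omega\in A$. Put $r=\dim S$. Then the rows of $E(\omega_1),\dots,E(\omega_r)$ span $S$ for a set of $(\omega_1,\dots,\omega_r)\in A^r$ of positive measure. For each such choice, the group*

$$V=\{v\in S: E(\omega_i)v\in G(\omega_i)\mathbb Z^{k(\omega_i)},\ i=1,\dots,r\}$$

*is finitely generated, and*

$$\Gamma(\omega)=\{(v,y)\in V\times\mathbb Z^{k(\omega)}: G(\omega)y=E(\omega)v\}$$

*takes only countably many values, each on a Borel set.*

**Proof.** For any proper subspace of $S$, some row of $E$ lies outside it with positive probability on $A$. Successive application gives the first assertion.

The map $v\mapsto(E(\omega_i)v)_{i\le r}$ is injective on $S$. It embeds $V$ into a finitely generated abelian group, so $V$ is finitely generated. Every subgroup of $V\times\mathbb Z^k$ is generated by finitely many elements of this countable group, so there are countably many subgroups. Finally, each event $\{(v,y)\in\Gamma(\omega)\}$ is Borel. □

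We call $\omega_1,\dots,\omega_r$ *reference scenarios* and write $\pi$ for the orthogonal projection onto $S$. Then $E(\omega)z=E(\omega)\pi z$ for almost all $\omega\in A$ and all $z$. If the equations have integer solutions at $z$ in all reference scenarios, then $\pi z\in V$.

The arithmetic condition enters the convergence proofs only through the next lemma.

**Lemma 3.5.** *In Lemma 3.4, let $A'\subset A$ have positive probability. Suppose that on $A'$ we have $\Gamma(\omega)=\Gamma$, the entries of $G$ are fixed integer polynomials in $W$, and $W$ has constant size and no irrational relation. Put $K=\{y:(0,y)\in\Gamma\}$. Then there is $L$ such that*

$$\operatorname{dist}(y,K)\le L(1+\|v\|)\qquad\text{for all }(v,y)\in\Gamma .$$

**Proof.** Let $H$ be the real linear span of $\Gamma$, and let $(0,w)\in H$. Then $G(\omega)w=0$ on $A'$. Write $w=\sum_jc_jw_j$ with integer vectors $w_j$ and numbers $c_j$ linearly independent over $\mathbb Q$. Applying Definition 3.1 to each row of $G$ gives $G(\omega)w_j=0$ a.s. on $A'$. Hence $w_j\in K$, and $w\in\operatorname{span}K$.

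It follows that, for $(v,y)\in H$, the class of $y$ modulo $\operatorname{span}K$ is a linear function of $v$. Since every point of $\operatorname{span}K$ is within a fixed distance of $K$, the bound follows. □

# 4 Approximating the recourse function

We impose two conditions.

**(A1)** There is an integrable function $g$ with $|f(x,\omega)|\le g(\omega)$ for all $x\in X$ and all $\omega$.

**(A2)** The matrix $W$ has no irrational relation.

**Theorem 4.1.** *Let $X$ be bounded and assume (A2). Then, for every $M$,*

$$\sup_{x\in X,\ |t|\le M}\big|P_n\{f(x,\cdot)<t\}-P\{f(x,\cdot)<t\}\big|\to0\quad\text{a.s.} \tag{4.1}$$

*Here $f$ may take infinite values. If (A1) also holds, then $\sup_{x\in X}|F_n(x)-F(x)|\to0$ a.s.*

**Proof.** For (4.1) we may enlarge $X$ to a ball. By Lemmas 2.3 and 3.3, it suffices to consider one cell and one set $I$. For $z\in Z=\{1\}\times X\times[-M,M]$, let $C_z$ consist of those $\omega$ in the cell for which (3.2) has an integer solution.

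Suppose this is not a uniformity class. Theorem 2.2 gives a subset $A$ of the cell, with $P(A)>0$, in which almost every finite sequence is shattered. By Lemma 3.4 and Fubini's theorem, we can fix reference scenarios such that

$$(\omega_1,\dots,\omega_r,s_1,\dots,s_n)$$

is shattered for all $n$ and almost all $(s_1,\dots,s_n)\in A^n$. Every subset of the $s_i$ can then be cut out by a set $C_z$ that contains all reference scenarios. Consequently,

$$\text{the sets }C_z\text{ with }z\in Z,\ \pi z\in V\text{ shatter almost every finite sequence in }A. \tag{4.2}$$

Choose $A'\subset A$ of positive probability on which $\Gamma(\omega)=\Gamma$ is constant and the rows of $E$ lie in $S$. If $\omega\in A'$ and $\pi z\in V$, the integer solutions of $Gy=Ez$ are exactly the $y$ with $(\pi z,y)\in\Gamma$. By Lemma 3.5, each of them equals $\bar y+\kappa$, where $\kappa\in K$ and $\bar y$ belongs to a finite set $Y\subset\mathbb Z^k$ independent of $z$ and $\omega$. Therefore

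$$C_z\cap A'=\bigcup_{\bar y\in Y:\ (\pi z,\bar y)\in\Gamma}\{\omega\in A': B\kappa>Dz-B\bar y\ \text{ for some }\kappa\in K\}.$$

After a basis of $K$ is chosen, Lemma 2.4 applies to each term. By Lemma 2.3(b), the sets $C_z\cap A'$ with $\pi z\in V$ form a uniformity class. In view of Theorem 2.2, this contradicts (4.2), and (4.1) is proved.

The truncation of $f$ to $[-M,M]$ equals $M-\int_{-M}^M\mathbf 1\{f<t\}\,dt$. Its empirical means converge uniformly by (4.1). Under (A1) it follows that

$$\limsup_n\sup_{x\in X}|F_n(x)-F(x)|\le2\int_{\{g>M\}}g\,dP\quad\text{a.s.}$$

Let $M\to\infty$. □

Taking $q=0$ in (4.1) gives uniform convergence of the probabilities of second stage feasibility. Since $X$ is an arbitrary bounded set, the theorem also covers right hand sides $h-T\phi(x)$ with any bounded map $\phi$ into a Euclidean space.

Noise in all right hand sides can take the place of (A2).

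**Theorem 4.2.** *Let the constraints in (1.2) be $Wu=h-Tx$, $u\ge0$. Suppose that, conditionally on $(q,W,T)$, the vector $h$ has a density. Then Theorem 4.1 holds without (A2).*

**Proof.** Form the systems (3.1) by keeping all equations, deleting a subset of the variables, and requiring the others to be positive. Eliminate as in Lemma 3.3. If no equation survives, Lemma 2.4 applies.

Otherwise one equation reads $a^Ty=\mu^T(h-Tx)$, where $a$ and $\mu\ne0$ depend only on $W$. For fixed $z$, it has an integer solution with probability zero. If uniformity failed, we would obtain (4.2) as before. On $A$, outside a null set, solvability of the equations depends on $z$ only through $\pi z$. Since $V$ is countable, all sets $C_z\cap A$ with $\pi z\in V$ lie in one null set. This contradicts (4.2). The rest of the proof is unchanged. □

**Example**

Let $\alpha$ be uniform on $[0,1]$, let $X=[\frac14,\frac34]$, and put

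$$f(x,\alpha)=\min\{y_0\mid |y_1+\alpha y_2-x|\le y_0,\ y\in\mathbb Z^3\}.$$

Then $f=0$ if $x\in\mathbb Z+\alpha\mathbb Z$, and $f=1$ otherwise. Theorem 4.1 applies, with $F\equiv1$. Almost surely, $f(\cdot,\alpha)$ is nowhere continuous and its lower semicontinuous hull is zero.

The VC dimension is infinite. Take an irrational $\theta$, distinct primes $p_1,\dots,p_n$, and $\alpha_i=p_i\theta \bmod 1$. For $x=N\theta\bmod1$ we have $f(x,\alpha_i)=0$ exactly when $p_i$ divides $N$. Every residue class modulo $p_1\cdots p_n$ contains an $N$ with $x\in X$, so $(\alpha_1,\dots,\alpha_n)$ is shattered.

Independence of the sample cannot be weakened to ergodicity. With independent fair bits $\epsilon_i$, the sequence $\alpha_{i+1}=(\alpha_i+\epsilon_i)/2$, started from the uniform distribution, is stationary and ergodic. The groups $\mathbb Z+\alpha_i\mathbb Z$ increase with $i$, so $F_n^*=0$ a.s. for all $n$. In particular, the bracketing numbers are not all finite, since that would imply a uniform ergodic theorem.

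# 5 Approximating the optimal value

For optimal values, (A2) can be relaxed. We use the following conditions.

**(A3)** Almost surely, $q=W^T\mu$ for some $\mu\ge0$.

**(A4)** The matrix $W$ has no irrational relation outside its atoms.

A *label* is a pair $\lambda=(I,t)$. We say that $x$ *serves* $(\omega,\lambda)$ if (3.1) has a solution in $\mathbb Z^k\times\mathbb R^l$. A Borel labelling $\lambda(\omega)=(I(\omega),t(\omega))$ is *finitely served* if, for every $n$ and almost every $(s_1,\dots,s_n)$, a single $x\in X$ serves all the pairs $(s_i,\lambda(s_i))$.

The first lemma is a one-sided analogue of Theorem 2.2, obtained by a standard exchangeability argument.

**Lemma 5.1.** *Let $X$ be compact, assume (A1), and let $\epsilon>0$. There is a finitely served labelling with $|t|\le g+\epsilon$ and*

$$\int t\,dP\le\liminf_n\mathbb EF_n^*+\epsilon .$$

**Proof.** At $\omega$, allow only the finitely many labels with $t\in\epsilon\mathbb Z$ and $|t|\le g(\omega)+\epsilon$. Call a finite sequence of pairs $(s_i,\lambda_i)$ *admissible* if its labels are allowed and a single $x\in X$ serves all its pairs.

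Given $s_1,\dots,s_n$, choose uniformly among the admissible labellings that minimize $\sum t_i$. Rounding each $f(x,s_i)$ strictly upwards to $\epsilon\mathbb Z$ shows that $n^{-1}\sum t_i\le F_n^*+\epsilon$. The chosen pairs are exchangeable, so $\mathbb Et_1\le\mathbb EF_n^*+\epsilon$.

For $m\le n$, consider the conditional probability of each value of $(\lambda_1,\dots,\lambda_m)$ given $(s_1,\dots,s_m)$. Pass to a subsequence that realizes $\liminf\mathbb EF_n^*$ and along which all these functions converge weak\* in $L^\infty(P^m)$. The limits vanish on inadmissible sequences. No mass is lost, because each $\lambda_i$ belongs to a finite set determined by $s_i$. The means of $t_1$ converge, because $|t_1|\le g(s_1)+\epsilon$. We obtain an infinite exchangeable sequence of pairs whose finite segments are a.s. admissible and whose first components are i.i.d. with distribution $P$.

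By de Finetti's theorem [10], its distribution is a mixture of product measures $\nu^\infty$. For almost every $\nu$, the first marginal is $P$ and all finite segments are $\nu^\infty$-a.s. admissible. Choose such a $\nu$ with $\int t\,d\nu\le\liminf\mathbb EF_n^*+\epsilon$.

Let $\lambda(\omega)$ minimize $t$ among the labels of positive conditional $\nu$-probability at $\omega$, with ties broken in a fixed order. This does not increase the mean of $t$. The distribution of $(\omega,\lambda(\omega))$ is absolutely continuous with respect to $\nu$, so the labelling is finitely served. □

**Lemma 5.2.** *Let $X$ be compact and convex, and assume (A3) and (A4). For every finitely served labelling,*

$$\sup_{x\in X}P\{\omega: x\text{ serves }(\omega,\lambda(\omega))\}=1 .$$

**Proof.** We shall construct the decision as an integer combination of decisions that serve longer and longer samples. Use the system (3.2) belonging to $I(\omega)$, and absorb $t(\omega)$ into its constant column, so that now $z=(1,x)$.

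*Step 1: a partition.* Apply Lemma 3.4 with $A=\Omega$. By Fubini's theorem, the reference scenarios can be chosen so that, for almost every sample $s$ and every $n$, some $x_n\in X$ serves them together with $s_1,\dots,s_n$. Then $v_n=\pi(1,x_n)\in V$.

Consider the cone

$$C(\omega)=\{r: Wr\ge0,\ (Wr)_i=0\ (i\in I(\omega)),\ q^Tr\le0\}.$$

By (A3), its last condition can be replaced by $(Wr)_i=0$ for all $i$ with $\mu_i>0$. A given matrix $W$ therefore admits only finitely many such cones.

Discard a null set, so that the rows of $E(\omega)$ lie in $S$ and every $\omega$ is served by some $x$. Up to another null set, $\Omega$ splits into countably many sets $\Omega_j$ of positive probability with the following properties. The cell, the set $I$ and the group $\Gamma(\omega)=\Gamma_j$ are constant on $\Omega_j$, and either

(a) $W$ has no irrational relation on $\Omega_j$, or

(b) $W$ and $C(\omega)=C_j$ are constant on $\Omega_j$.

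Put $K_j=\{y:(0,y)\in\Gamma_j\}$. Fix $\epsilon>0$ and $J$ with $\sum_{j\le J}P(\Omega_j)>1-\epsilon$. From now on $j\le J$.

*Step 2: relaxed systems.* Write $B_i,D_i$ for the rows of $B,D$. For $x\in\mathbb R^d$, $\hat y\in\mathbb R^k$ and a subspace $U\subset\mathbb R^k$, let $R_j(x,\hat y,U)$ be the set of $\omega\in\Omega_j$ for which some $\kappa\in K_j$ satisfies

$$B_i(\omega)(\hat y+\kappa)>D_i(\omega)z\qquad\text{for all } i\text{ with }B_i(\omega)\in U. \tag{5.1}$$

This set is the union, over all sets $N$ of rows, of

$$\Omega_j\cap\{B_i\notin U\text{ for }i\notin N\}\cap\{B_N\kappa>D_Nz-B_N\hat y\text{ for some }\kappa\in K_j\}.$$

Parametrize $U$ by its projection matrix. By Lemmas 2.3 and 2.4, the sets $R_j$ form a uniformity class when $(x,\hat y)$ ranges over a ball and $U$ is arbitrary.

Fix a sample $s$ for which the $x_n$ exist, which avoids the discarded null sets, and which satisfies $P_n(\Omega_j)\to P(\Omega_j)$. We also require uniform convergence for the classes just described, on all balls of integer radius about the origin. Almost every sample has these properties.

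*Step 3: common solutions of the equations.* We claim that for large $n$ there are $y_{jn}$ such that

$$(v_n,y_{jn})\in\Gamma_j,\qquad \inf_nB_i(\omega)y_{jn}>-\infty\quad\text{for all }i\text{ and all }\omega\in\Omega_j. \tag{5.2}$$

Take the first sample point in $\Omega_j$. Let $u_n$ solve its system (3.1) at $x_n$, and let $y_{jn}$ be the vector of integer variables of $u_n$. This gives the first relation.

In case (a), Lemma 3.5 lets us subtract elements of $K_j$ to make $y_{jn}$ bounded.

In case (b), the $u_n$ violate the constraints defining $C_j$ by bounded amounts. By Hoffman's bound [9], they stay within a bounded distance of $C_j$. For any $\omega\in\Omega_j$, adding an element of $C_j$ to a real solution of (3.1) gives another one. Hence $B(\omega)$ is nonnegative on the projection of $C_j$ to $\mathbb R^k$, and (5.2) follows.

Pass to a subsequence along which $x_n$ converges and $b^Ty_{jn}$ has a limit in $[-\infty,\infty]$ for every vector $b$ and every $j$. Such a subsequence exists by induction on the dimension. A bounded sequence has a convergent subsequence. For an unbounded sequence $y_n$, arrange that $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to e$, and apply the induction hypothesis to the projections onto $e^\perp$.

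Let $U_j$ be the subspace of those $b$ for which the limit is finite. The orthogonal projections $\hat y_{jn}$ of $y_{jn}$ onto $U_j$ converge. By (5.2),

$$B_i(\omega)y_{jn}\to+\infty\qquad\text{if }\omega\in\Omega_j\text{ and }B_i(\omega)\notin U_j. \tag{5.3}$$

*Step 4: a good point for the relaxed systems.* For $w=(x,\hat y_1,\dots,\hat y_J)$ put

$$\psi(w)=\sum_{j\le J}P(R_j(x,\hat y_j,U_j)),$$

and let $w_n=(x_n,\hat y_{1n},\dots,\hat y_{Jn})$. Since the inequalities (5.1) are strict, Fatou's lemma shows that $\psi$ is lower semicontinuous.

Every $s_i\in\Omega_j$ with $i\le n$ belongs to $R_j(x_n,\hat y_{jn},U_j)$, because its own integer solution differs from $y_{jn}$ by an element of $K_j$. By Step 2, $\psi(w_n)>1-\epsilon$ for large $n$.

Drop finitely many terms so that all tails of the sequence $(w_n)$ have the same affine hull $L$. Differences of late terms are arbitrarily short and span $L-L$. Hence the finite combinations $\sum m_nw_n$ with $m_n\in\mathbb Z$ and $\sum m_n=1$ are dense in $L$. The open set $\{\psi>1-\epsilon\}$ meets the relative interior of $\operatorname{conv}\{w_n\}$. We can therefore choose such a combination $\bar w$ in this relative interior with $\psi(\bar w)>1-\epsilon$. Let $\bar x$ and $\bar y_j$ be the corresponding combinations of the $x_n$ and the $y_{jn}$.

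*Step 5: restoring the omitted inequalities.* Put

$$x^{n,n'}=\bar x+x_{n'}-x_n,\qquad y_j^{n,n'}=\bar y_j+y_{jn'}-y_{jn}.$$

For large $n,n'$ we have $\bar w+w_{n'}-w_n\in\operatorname{conv}\{w_m\}$, so $x^{n,n'}\in X$. Since $\Gamma_j$ is a group, it contains $(\pi(1,x^{n,n'}),y_j^{n,n'})$.

Let $\omega$ belong to the $j$th set in the definition of $\psi(\bar w)$, with $\kappa$ as in (5.1). The vector $y_j^{n,n'}+\kappa$ satisfies the equations in (3.2) at $x^{n,n'}$. It satisfies the inequalities with $B_i(\omega)\in U_j$ when $n$ and $n'$ are large. By (5.3), it satisfies the others when $n$ is fixed and $n'$ is large. Two applications of Fatou's lemma give

$$\liminf_n\,\liminf_{n'}P\{x^{n,n'}\text{ serves }(\omega,\lambda(\omega))\}\ge\psi(\bar w)>1-\epsilon .$$

Since $\epsilon$ is arbitrary, the lemma follows. □

**Theorem 5.3.** *Let $X$ be a finite union of compact convex sets, and assume (A1), (A3) and (A4). Then $F_n^*\to F^*$ a.s. Moreover, $F_n$ a.s. epi-converges on $X$ to the lower semicontinuous hull of $F$.*

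**Proof.** For the first assertion we may assume that $X$ is convex. Take the labelling of Lemma 5.1. If $x$ serves it on an event $A$, then

$$F(x)\le\int t\,dP+\int_{\Omega\setminus A}(2g+\epsilon)\,dP .$$

By Lemma 5.2, the last term can be made arbitrarily small. Letting $\epsilon\to0$ gives $F^*\le\liminf\mathbb EF_n^*$.

The function $F_{n+1}$ is the average of the means obtained by omitting one observation. Hence $F_n^*$ is a reversed supermartingale with respect to the symmetric $\sigma$-fields. It is uniformly integrable by (A1), so it converges a.s. and in $L^1$ [10]. The ordinary law of large numbers, applied along a minimizing sequence for $F$, shows that the limit is at most $F^*$. Its mean is at least $F^*$, so it equals $F^*$ a.s.

Now apply this result to the nonempty intersections of $X$ with closed balls of rational center and radius. With probability one, the infima converge on all of them. The lower and upper epi-limits at $x$ then both equal the supremum of $\inf_{X\cap N}F$ over those balls $N$ that contain $x$ in their interior. This is the lower semicontinuous hull of $F$ at $x$. □

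# 6 Necessity of the arithmetic conditions

Let a random vector $\xi$ be given. A *$\xi$-model* is a problem (1.1)–(1.2) that satisfies (A1) and (A3), has a compact convex set $X$, and has a matrix $W$ whose entries are fixed integer polynomials in $\xi$. The other data may depend on $\xi$ and on further random variables.

Below, $\eta$ is uniform on $[0,1]$ and independent of $\xi$. In both constructions $X$ is a cube and $f\in\{0,1\}$. The variable $y_0$ relaxes every row, so the recourse is complete. Averaging the first two rows shows that (A3) holds.

**Lemma 6.1.** *If $\xi$ has an irrational relation outside its atoms, there is a $\xi$-model with $F^*>0$ and $F_n^*=0$ a.s. for all $n$.*

**Proof.** Write the relation as $a^Tc=0$, where $a=(p_j(\xi))_j\ne0$ on an event $A$ of positive probability outside the atoms. Shrink $A$ so that the group $\{y\in\mathbb Z^r:a^Ty=0\}$ is constant. This group is a direct summand of $\mathbb Z^r$. After a unimodular substitution and deletion of the vanishing components of $a$, we may assume that the components of $a$ are linearly independent over $\mathbb Q$ on $A$. Those of $c$ remain so. In particular, $c_1\ne0$ and $r\ge2$.

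On $A$, the vector $\xi$ is not confined to a countable set. After shrinking $A$ again, some fixed component $\theta$ of $\xi$ therefore avoids the atoms of its own distribution on $A$. Let $X=[0,1]^r$ and

$$f(x,\omega)=\min\{\mathbf 1_A\,y_0\mid |a^T(y-x)|\le y_0,\ \ |\theta y_1-j-\eta|\le\tfrac14+y_0,\ \ (y_0,y,j)\in\mathbb Z^{r+2}\}.$$

Outside $A$ we have $f=0$. On $A$ the group $a^T\mathbb Z^r$ is dense, so $f\le1$. Given $x$ and $\xi$, at most one $y$ satisfies $a^Ty=a^Tx$ on $A$. The second constraint can then be met with $y_0=0$ with conditional probability $1/2$. Thus $F^*\ge P(A)/2$.

Almost surely, the number $1$ and the values $\theta(s_i)$ with $s_i\in A$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there is $N\in\mathbb N$ with

$$\operatorname{dist}(N\theta(s_i)-\eta(s_i),\mathbb Z)\le\tfrac14\qquad\text{for all }i\le n\text{ with }s_i\in A .$$

Put $y=\lceil Nc/c_1\rceil$, componentwise, and $x=y-Nc/c_1\in X$. Then $y_1=N$ and $a^T(y-x)=0$ on $A$. Hence $F_n(x)=0$. □

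**Lemma 6.2.** *If $\xi$ has an atom with an irrational component, there are a $\xi$-model and $\delta>0$ with the following property. Almost surely, for every $n$, some $x\in X$ satisfies $F_n(x)=F_n^*=F^*=0$ and $F(x)=\delta$.*

**Proof.** Let $A$ be the event that $\xi$ equals this atom. Let $\theta$ be the component of $\xi$ in question, and $\theta_0$ its irrational value on $A$. Take $X=[0,1]^2$, and define $f$ by minimizing $\mathbf 1_A\,y_0$ over $y\in\mathbb Z^5$ subject to

$$|\theta y_1-y_2-x_1|\le y_0,\qquad 1-y_0\le y_3\le y_1+y_0,\qquad|\theta y_3-y_4-\eta|\le x_2+y_0 .$$

The vector with $y_0=1$ and all other components zero is feasible, so $f\in\{0,1\}$. The choice $x=(\theta_0\bmod1,\,1)$ shows that $F^*=0$.

Let $N$ run through the denominators of the convergents of $\theta_0$, and put $x^N=(N\theta_0\bmod1,\ 1/(4N))$. On $A$, we have $f(x^N,\omega)=0$ exactly when $\eta$ belongs to

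$$H_N=\{\eta:\operatorname{dist}(\eta-j\theta_0,\mathbb Z)\le1/(4N)\text{ for some }1\le j\le N\}.$$

The best approximation property of convergents gives $\operatorname{dist}(j\theta_0,\mathbb Z)>1/(2N)$ for $0<j<N$ [5]. So $H_N$ consists of $N$ disjoint arcs of total length $1/2$, and $F(x^N)=\delta:=P(A)/2$.

The centers of the arcs become equidistributed. Thus $\mathbf 1_{H_N}\to1/2$ weak\* in $L^\infty[0,1]$, and the indicator of $H_N^m$ tends weak\* to $2^{-m}$ on $[0,1]^m$. Testing against the indicator of the complement of $\bigcup_NH_N^m$ shows that this complement is a null set. Almost surely, therefore, a single $H_N$ contains all of $\eta(s_1),\dots,\eta(s_n)$, and then $F_n(x^N)=0$. □

For constant $\xi=\sqrt2$, this model has deterministic $q,W,T$, and its only random quantity is $\eta$. Rationality thus cannot simply be dropped from the uniform law, even for fixed recourse.

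**Theorem 6.3.** *Let $\xi$ be a random vector.*

(a) *Almost sure uniform convergence of $F_n$ to $F$ holds in every $\xi$-model if and only if $\xi$ has no irrational relation.*

(b) *Almost sure convergence of $F_n^*$ to $F^*$ holds in every $\xi$-model if and only if $\xi$ has no irrational relation outside its atoms.*

**Proof.** An irrational relation of $W$ is also one of $\xi$, and $W$ is at an atom whenever $\xi$ is. Sufficiency therefore follows from Theorems 4.1 and 5.3.

Necessity in (b) is Lemma 6.1. In (a), an irrational relation holds either outside the atoms or at some atom. In the first case Lemma 6.1 applies, since uniform convergence implies convergence of the optimal values. In the second case the atom cannot be rational, so Lemma 6.2 applies. □

# 7 Concluding remarks

Theorem 6.3 concerns all models built from given coefficients, and an individual model may converge when the conditions fail. Theorem 4.2 gives one instance. Another arises when $\{r:Wr\ge0,\ q^Tr\le0\}=\{0\}$ a.s. Each scenario then has only finitely many relevant integer vectors, and uniform convergence under (A1) follows from Lemma 2.3 alone. The arithmetic matters only when the relaxed second stage has unbounded directions along which the cost does not grow.

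In [14], the uniform law for continuous recourse is carried over from linear to convex constraints. With unbounded integer variables this is not possible in general, even when all constants are rational. As observed in [11], second order cones with integer data can produce $\sqrt2$. Indeed, the constraints $\|(y_1,y_1)\|\le\sigma$ and $\|(\sigma,\sigma)\|\le2y_1$ say that $y_1\ge0$ and $\sigma=\sqrt2\,y_1$. Substituting $\sigma$ in (1.4) gives a conic model with rational constants in which $F^*=1/2$ and $F_n^*=0$ a.s.

Finally, [14] suggests that epigraphical convergence may reach further than uniform convergence. For mixed-integer linear recourse, Theorems 5.3 and 6.3 identify the gain: it consists of the coefficient distributions that have irrational relations at atoms and nowhere else. Lemma 6.2 shows what is lost there, since an exact empirical minimizer can remain suboptimal by a fixed amount while the optimal values are correct.

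# References

[1] T.M. Adams and A.B. Nobel, "Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling", *The Annals of Probability* 38 (2010) 1345–1367.

[2] Z. Artstein and R.J.-B. Wets, "Consistency of minimizers and the SLLN for stochastic programs", *Journal of Convex Analysis* 2 (1995) 1–17.

[3] A. Basu, M. Conforti, G. Cornuéjols and G. Zambelli, "Maximal lattice-free convex sets in linear subspaces", *Mathematics of Operations Research* 35 (2010) 704–720.

[4] C.E. Blair and R.G. Jeroslow, "The value function of a mixed integer program: I", *Discrete Mathematics* 19 (1977) 121–138.

[5] J.W.S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.

[6] M. Claus, V. Krätschmer and R. Schultz, "Weak continuity of risk functionals with applications to stochastic programming", *SIAM Journal on Optimization* 27 (2017) 91–109.

[7] A. Eichhorn and W. Römisch, "Stochastic integer programming: limit theorems and confidence intervals", *Mathematics of Operations Research* 32 (2007) 118–135.

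[8] P. Hieronymi and M. Tychonievich, "Interpreting the projective hierarchy in expansions of the real line", *Proceedings of the American Mathematical Society* 142 (2014) 3259–3267.

[9] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[10] O. Kallenberg, *Foundations of Modern Probability*, 2nd edition, Springer, New York, 2002.

[11] M. Lubin, J.P. Vielma and I. Zadik, "Mixed-integer convex representability", *Mathematics of Operations Research* 47 (2022) 720–749.

[12] R.R. Meyer, "On the existence of optimal solutions to integer and mixed-integer programming problems", *Mathematical Programming* 7 (1974) 223–235.

[13] H.D. Nguyen, J. Westerhout and X. Guo, "On rates of convergence for sample average approximations without smoothness", arXiv:2604.25153, 2026.

[14] G.Ch. Pflug, A. Ruszczyński and R. Schultz, "On the Glivenko-Cantelli problem in stochastic programming: linear recourse and extensions", Preprint SC 96–34, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 1996.

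[15] G.Ch. Pflug, A. Ruszczyński and R. Schultz, "On the Glivenko-Cantelli problem in stochastic programming: mixed-integer linear recourse", *Mathematical Methods of Operations Research* 47 (1998) 39–49.

[16] W. Römisch and S. Vigerske, "Quantitative stability of fully random mixed-integer two-stage stochastic programs", *Optimization Letters* 2 (2008) 377–388.

[17] R. Schultz, "On structure and stability in stochastic programs with random technology matrix and complete integer recourse", *Mathematical Programming* 70 (1995) 73–89.

[18] R. Schultz, "Rates of convergence in stochastic programs with complete integer recourse", *SIAM Journal on Optimization* 6 (1996) 1138–1152.

[19] G. Stengle and J.E. Yukich, "Some new Vapnik–Chervonenkis classes", *The Annals of Statistics* 17 (1989) 1441–1446.

[20] M. Talagrand, "The Glivenko-Cantelli problem", *The Annals of Probability* 15 (1987) 837–870.
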